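# An Elementary Proof of Asymptotic Normality for Minimum Kernel Discrepancy Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymptotic normality of minimum kernel discrepancy estimators is usually deduced from the limit theory of U- and V-statistics. This article derives the general result of Oates (2022), in which the kernel may depend on the parameter, from one variance calculation and the classical limit theorems for independent averages. The argument also exposes a condition on the diagonal of the kernel that is missing from the original statement. This condition is automatic under the consistency assumptions given there, and it is necessary for the conclusion.

## 1 Introduction

A statistical model can be fitted by minimising a kernel discrepancy between the model and the data. This is useful when the likelihood is unavailable, as for generative models (Dziugaite et al., 2015; Briol et al., 2019) and models with an unknown normalising constant (Barp et al., 2019). In the second case the kernel varies with the parameter, so the objective is an average over pairs of observations and the usual theory of M-estimators does not directly apply.

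Oates (2022, Theorem 12) stated a central limit theorem covering both cases. Its proof treats the Hessian of the objective with the strong law for U-statistics (Hoeffding, 1961). It treats the gradient with the central limit theorem for U-statistics (Hoeffding, 1948) and a comparison between U- and V-statistics (Bönner and Kirschner, 1977). It centres the gradient by differentiating the population objective under the integral sign.

The proof given here invokes none of these results. It rests on two observations. First, the Hessian need only converge in probability, and the variance bound that controls the gradient already gives this after truncation. Second, consistency forces the gradient to be centred, so the population objective need not be examined at all. As a result, one of the original assumptions is dropped, and consistency is required only in probability.

The original statement needs one correction. As printed it is false, even for a Gaussian location model, because nothing controls the diagonal terms of the gradient. We identify the missing condition and prove that it is necessary. The theorem is therefore established in every case in which its conclusion is true.

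Section 2 fixes notation. The entire proof is in Sections 3.1 and 3.2, and the rest of Section 3 discusses the diagonal condition, a variant of the argument, and earlier work. Section 4 lists some remaining questions.

## 2 Set-Up and Notation

Let $x_1,x_2,\dots$ be independent draws from a distribution $P$ on a measurable space $\mathcal X$, and let $P_n=\frac1n\sum_{i=1}^n\delta_{x_i}$. For a possibly signed measure $Q$, and functions of one and two variables respectively, write
$$
Qf=\int f\,\mathrm dQ,\qquad Q^2f=\iint f(x,y)\,\mathrm dQ(x)\,\mathrm dQ(y).
$$
For a function of two variables, put $\bar f(x)=\int f(x,y)\,\mathrm dP(y)$ and $\|f\|_q=(P^2|f|^q)^{1/q}$. Vectors carry the Euclidean norm and matrices the operator norm.

Consider a model $\{P_\theta\}_{\theta\in\Theta}$ with $\Theta\subseteq\mathbb R^p$. For each $\theta$, let $k(\cdot,\cdot\,;\theta)$ be a jointly measurable, symmetric, positive semi-definite kernel. Integration against $P$ and against $P_\theta$ are assumed to be bounded functionals on its reproducing kernel Hilbert space. Centring at $P_\theta$ gives another positive semi-definite kernel,
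$$
k_\theta(x,y)=k(x,y;\theta)-\int k(x,z;\theta)\,\mathrm dP_\theta(z)-\int k(z,y;\theta)\,\mathrm dP_\theta(z)+P_\theta^2\,k(\cdot,\cdot\,;\theta).
$$
The squared *kernel discrepancy* between $Q$ and $P_\theta$ is $Q^2k_\theta$. A *minimum kernel discrepancy estimator* $\theta_n$ is a measurable minimiser of
$$
g_n(\theta)=P_n^2k_\theta=\frac1{n^2}\sum_{i=1}^n\sum_{j=1}^nk_\theta(x_i,x_j),
$$
assumed to exist for large $n$. A minimiser of $P^2k_\theta$ is denoted $\theta_\star$. The derivatives at $\theta_\star$ are abbreviated to
$$
u(x,y)=\partial_\theta k_\theta(x,y)\big|_{\theta=\theta_\star},\qquad H(x,y)=\partial^2_\theta k_\theta(x,y)\big|_{\theta=\theta_\star}.
$$

## 3 Asymptotic Theory

The external inputs to the proof are the weak law of large numbers and central limit theorem for independent, identically distributed vectors, Slutsky's lemma, and the mean value inequality.

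### 3.1 From Double to Single Averages

The following estimate will serve for both $u$ and $H$. Its first part is the classical projection calculation of Hoeffding (1948).

**Lemma 1** (Projection). *For symmetric $f:\mathcal X\times\mathcal X\to\mathbb R$ with $\|f\|_1<\infty$, define $R_n(f)$ by*
$$
P_n^2f=\frac{n-1}{n}\big(2P_n\bar f-P^2f\big)+\frac1{n^2}\sum_{i=1}^nf(x_i,x_i)+R_n(f).
$$
*Then* (i) $\mathbb E|R_n(f)|\le 6\|f\|_2/n$, *and* (ii) $\mathbb E|R_n(f)|\to0$, *even if $\|f\|_2=\infty$.*

*Proof.* Put $f^\circ(x,y)=f(x,y)-\bar f(x)-\bar f(y)+P^2f$. Then $R_n(f)=2n^{-2}\sum_{i<j}f^\circ(x_i,x_j)$, and $\|f^\circ\|_q\le4\|f\|_q$ for $q=1,2$.

If $\|f\|_2<\infty$, the summands are orthogonal. Indeed, of two distinct pairs, one has an index absent from the other, and $f^\circ$ integrates to zero in either argument. Hence $\mathbb E[R_n(f)^2]\le 2\|f^\circ\|_2^2/n^2$, which gives (i).

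For (ii), split $f$ according to whether $|f|\le M$. By (i) and the triangle inequality,
$$
\mathbb E|R_n(f)|\le 6M/n+4\|f\,1_{|f|>M}\|_1 .
$$
Let $n\to\infty$ and then $M\to\infty$. ∎

### 3.2 Asymptotic Normality

Assumptions **A7**–**A12** are those of Oates (2022), with the same labels. Condition **D** is the correction announced in Section 1.

**Theorem 2** (Asymptotic normality). *Suppose that $\theta_n\xrightarrow{\mathrm p}\theta_\star$, where $\theta_\star$ lies in an open set $S\subseteq\Theta$, and assume:*

- **A7** *$\theta\mapsto\partial_\theta k_\theta(x,y)$ is differentiable on $S$, for all $x,y$;*
- **A8** *$\omega(\delta):=\sup_{\|\theta-\theta_\star\|\le\delta}\,\sup_{x,y}\|\partial_\theta^2k_\theta(x,y)-H(x,y)\|\to0$ as $\delta\to0$;*
- **A9** $P^2\|u\|^2<\infty$;
- **A10** $\int\|H(x,x)\|\,\mathrm dP(x)<\infty$;
- **A11** $P^2\|H\|<\infty$;
- **A12** $\Gamma:=\frac12P^2H\succ0$;
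- **D** $B_n:=n^{-3/2}\sum_{i=1}^nu(x_i,x_i)\xrightarrow{\mathrm p}0$.

*Then, with $\Sigma$ the covariance matrix of $\bar u(x_1)$,*
$$
\sqrt n(\theta_n-\theta_\star)=-\Gamma^{-1}\sqrt n\,P_n\bar u+o_p(1)\xrightarrow{\mathrm d}N(0,\Gamma^{-1}\Sigma\Gamma^{-\top}).
$$

*Proof.* Write $h_n=\theta_n-\theta_\star$. We express the gradient $P_n^2u$ in two ways and compare them.

**Two expansions.** Lemma 1(i), applied to each coordinate of $u$, together with **A9** and **D**, gives
$$
P_n^2u=\frac{n-1}n\big(2P_n\bar u-P^2u\big)+o_p(n^{-1/2}).\tag{1}
$$
Lemma 1(ii), applied to each entry of $H$, together with **A10**, **A11** and the weak law, gives $P_n^2H\xrightarrow{\mathrm p}2\Gamma$.

With probability tending to one, the segment from $\theta_\star$ to $\theta_n$ lies in $S$, so that $\partial_\theta g_n(\theta_n)=0$. The mean value inequality for $\theta\mapsto\partial_\theta g_n(\theta)-(P_n^2H)\theta$ then gives $\|P_n^2u+(P_n^2H)h_n\|\le\omega(\|h_n\|)\,\|h_n\|$. Hence, by **A8**,
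$$
P_n^2u=-2\Gamma h_n+o_p(1)\,\|h_n\|.\tag{2}
$$

**Comparing them.** In probability, $P_n^2u$ tends to $P^2u$ by (1) and to $0$ by (2). Therefore $P\bar u=P^2u=0$. Since $\bar u$ is square integrable by **A9**, the central limit theorem gives $\sqrt nP_n\bar u\xrightarrow{\mathrm d}N(0,\Sigma)$. Equating (1) and (2) and using **A12** now yields
$$
\sqrt n\,h_n=-\Gamma^{-1}\sqrt n\,P_n\bar u+o_p(1)\big(1+\|\sqrt n\,h_n\|\big).
$$
Taking norms and absorbing the last term into the left side shows that $\|\sqrt n\,h_n\|=O_p(1)$. The error term is therefore $o_p(1)$. ∎

The original theorem also assumes almost sure consistency and

- **A6** $P^2\sup_{\theta\in S}\|\partial_\theta k_\theta\|<\infty$.

Neither was needed.

### 3.3 The Diagonal Condition

This section shows that nothing was lost by assuming **D**. Its results are not used in the proof above.

Oates (2022) establishes consistency in two settings. In the first, the kernel does not depend on $\theta$. In the second, the hypotheses include

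- **A4** $\int\sup_{\theta\in\Theta}\|\partial_\theta k_\theta(x,x)\|\,\mathrm dP(x)<\infty$.

Condition **D** is automatic in both.

**Proposition 3** (Sufficient conditions). *Assume* **A7** *and* **A9**. *If $k$ does not depend on $\theta$, or if* **A4** *holds, then* **D** *holds.*

*Proof.* Since $\mathbb E\|B_n\|\le n^{-1/2}\int\|u(x,x)\|\,\mathrm dP(x)$, it suffices that this integral be finite. Under **A4** this is immediate. If $k$ does not depend on $\theta$, then neither does
$$
k_\theta(x,x)+k_\theta(y,y)-2k_\theta(x,y)=k(x,x)+k(y,y)-2k(x,y).
$$
Thus $u(x,x)=2u(x,y)-u(y,y)$ for all $x,y$. By **A9**, we can fix a $y$ for which the right side is integrable in $x$. ∎

Outside these settings, **D** can be neither weakened nor omitted. The next two results are proved in Appendices A and B.

**Proposition 4** (Necessity). *Assume the hypotheses of Theorem 2 other than* **D**. *If $\sqrt n(\theta_n-\theta_\star)\xrightarrow{\mathrm d}N(0,\Gamma^{-1}\Sigma\Gamma^{-\top})$, then* **D** *holds.*

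**Proposition 5** (Counterexample). *Let $\mathcal X=\Theta=\mathbb R$ and $P_\theta=N(\theta,1)$. Let $k$ be the Stein kernel (Oates et al., 2017)*
$$
k(x,y;\theta)=(\partial_x+\theta-x)(\partial_y+\theta-y)\,c(x,y),\qquad c(x,y)=e^{-(x-y)^2/2}.
$$
*Let $P$ be the symmetric stable law with characteristic function $\exp(-|t|^{3/5})$. Then the assumptions of Section 2 and* **A6**–**A12** *hold with $\theta_\star=0$, and $\theta_n\to0$ almost surely, but $\sqrt n\,|\theta_n|\to\infty$ in probability.*

The gap in the original proof lies in its auxiliary Theorem 20, a central limit theorem for V-statistics that is stated with no hypothesis on the diagonal.

### 3.4 A Hilbert Space Variant

Oates (2022, Section 5) asks whether probability in Hilbert spaces can replace V-statistics when the kernel depends on $\theta$. We record an argument of this kind, under the second moment condition that accompanies the Hilbert space central limit theorem.

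Put $\nu_n=P_n-P$. Since $P_n^2f=2P_n\bar f-P^2f+\nu_n^2f$ for symmetric $f$, the next result can replace both Lemma 1 and **D** in the proof of Theorem 2. The idea is that a bounded polynomial is constant.

**Proposition 6** (Remainders via positivity). *Assume* **A7**–**A11** *and $\int k_{\theta_\star}(x,x)\,\mathrm dP(x)<\infty$. Then $a_n:=\sqrt n\,\nu_n^2u$ and $b_n:=\nu_n^2H$ tend to zero in $L^1$.*

*Proof.* For small $h$, Taylor's theorem gives, everywhere on $\mathcal X\times\mathcal X$,
$$
\big|k_{\theta_\star+h}-k_{\theta_\star}-h^\top u-\tfrac12h^\top Hh\big|\le\omega(\|h\|)\|h\|^2.\tag{3}
$$
Since $k_{\theta_\star\pm h}(x,x)\ge0$, (3) and **A10** show that $u(x,x)$ is integrable. By (3) again, there is a constant $C$ with $\int k_\theta(x,x)\,\mathrm dP(x)\le C$ for all $\theta$ near $\theta_\star$.

For such $\theta$, the variable $\nu_n^2k_\theta$ is the squared norm, in the Hilbert space of $k_\theta$, of the average of the independent centred vectors $k_\theta(\cdot,x_i)-\bar k_\theta$. It is therefore non-negative, with mean at most $C/n$. Take $h=t/\sqrt n$ and integrate the expansion (3) against $n\nu_n^2$, which has total variation at most $4n$. This gives
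$$
\limsup_{n\to\infty}\mathbb E\big|t^\top a_n+\tfrac12t^\top b_nt\big|\le2C\qquad\text{for every }t\in\mathbb R^p.
$$
Replacing $t$ by $\pm\lambda t$ and taking the difference and the sum, we obtain
$$
\limsup_{n\to\infty}\mathbb E|t^\top a_n|\le2C/\lambda,\qquad\limsup_{n\to\infty}\mathbb E|t^\top b_nt|\le4C/\lambda^2.
$$
Let $\lambda\to\infty$. Since $t$ is arbitrary and $b_n$ is symmetric, the result follows. ∎

### 3.5 Related Work

The closest work is Oates (2022), which supplies the framework and the theorem. Both proofs linearise the first-order condition, a textbook step (van der Vaart, 1998, Chapter 5). They differ in what is needed to support it. Lemma 1, proved in full above, replaces the three imported results on U- and V-statistics. The comparison of (1) with (2) replaces differentiation under the integral and its assumption **A6**. The mean value inequality replaces a mean value equality, which need not hold for vector-valued maps.

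For a fixed kernel, Briol et al. (2019, Theorem 2) proved asymptotic normality using a Hájek projection. For Stein kernels, Barp et al. (2019, Theorem 4) treated the objective with its diagonal removed, using Hoeffding's central limit theorem and a uniform strong law for U-statistics. That route remains in use (Gonin et al., 2026). Matsubara et al. (2022, Lemma 4) retained the diagonal, and assumed diagonal moments and third derivatives. Minimisers of general U-processes were studied by Honoré and Powell (1994) and Bose (1998), among others.

No novelty is claimed for Lemma 1, which combines Hoeffding's decomposition with a routine truncation. Janson (2025, Section 3) gives a recent account of the classical theory of order two. It is also well known that V-statistics require control of the diagonal (Serfling, 1980, Section 5.7.3). The contributions here are the reduction of the whole theorem to this one estimate, the exact diagonal condition, and the variant in Section 3.4.

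## 4 Open Research Directions

1. **Heavy tails.** When **D** fails, the diagonal terms can dominate the error of the estimator, as in Proposition 5. It would be useful to have confidence sets that remain valid in this regime.

2. **Dependent data.** Apart from the classical limit theorems, independence entered the proof of Theorem 2 only through Lemma 1. A version of that lemma for stationary sequences could extend the time series results of Alquier et al. (2026) to kernels that depend on the parameter.

## Appendices

The appendices prove the two sharpness results stated in Section 3.3.

### A Necessity of the Diagonal Condition

*Proof of Proposition 4.* The derivation of (2) did not use **D**, so $\sqrt nP_n^2u\xrightarrow{\mathrm d}N(0,4\Sigma)$. Put $m=P^2u$ and $G_n=2\sqrt n(P_n\bar u-m)$. Then $G_n\xrightarrow{\mathrm d}N(0,4\Sigma)$ by the central limit theorem, and Lemma 1(i) gives
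$$
\sqrt n\,m+G_n+B_n=\sqrt nP_n^2u+o_p(1)\xrightarrow{\mathrm d}N(0,4\Sigma).\tag{4}
$$
Let $(G_n',B_n')$ be the independent copy of $(G_n,B_n)$ computed from $x_{n+1},\dots,x_{2n}$. Then
$$
G_{2n}=\frac{G_n+G_n'}{\sqrt2},\qquad B_{2n}=\frac{B_n+B_n'}{2\sqrt2}.\tag{5}
$$
By (4), $B_n/\sqrt n\xrightarrow{\mathrm p}-m$. By (5), it follows that $B_{2n}/\sqrt{2n}\xrightarrow{\mathrm p}-m/2$. Hence $m=0$, and $(G_n,B_n)$ is tight.

Let $(G,B)$ be any subsequential limit in distribution. Both $G$ and $G+B$ have law $N(0,4\Sigma)$, so $B$ is centred and square integrable. Put $Y=G+B/2$, and let $Y'$ be an independent copy. Applying (4) at $2n$ and using (5) shows that $(Y+Y')/\sqrt2$ also has law $N(0,4\Sigma)$. Thus $\mathbb E\|Y\|^2=4\operatorname{tr}\Sigma$.

The quadratic $s\mapsto\mathbb E\|G+sB\|^2$ therefore takes the same value at $s=0,\frac12,1$, so its leading coefficient $\mathbb E\|B\|^2$ vanishes. Every subsequential limit of $B_n$ is zero, which proves **D**. ∎

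### B Verification of the Counterexample

Three classical facts are used, and only in this appendix.

- The density $q$ of $P$ is even and satisfies $q(x)\le C(1+|x|)^{-8/5}$ (Feller, 1971, Section XVII.6).
- If $f$ is symmetric and $\|f\|_1<\infty$, then $n^{-2}\sum_{i\ne j}f(x_i,x_j)\to P^2f$ almost surely (Hoeffding, 1961).
- If $\mathbb E|x_1|^{1/2}<\infty$, then $n^{-2}\sum_{i=1}^nx_i\to0$ almost surely (Marcinkiewicz and Zygmund, 1937).

*Proof of Proposition 5.*

**The kernel.** The kernel $k$ is positive semi-definite, because it arises by applying the same differential operator to each argument of $c$. Integration by parts shows that it integrates to zero against $P_\theta$ in either argument. Hence
$$
k_\theta(x,y)=k(x,y;\theta)=\big[1-2(x-y)^2+(x-\theta)(y-\theta)\big]c(x,y),
$$
so that $\partial_\theta k_\theta=(2\theta-x-y)c$ and $\partial_\theta^2k_\theta=2c$.

**The assumptions.** Using $2|xy|q(x)q(y)\le x^2q(x)^2+y^2q(y)^2$, we find
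$$
\iint|xy|\,c(x,y)\,\mathrm dP(x)\,\mathrm dP(y)\le\sqrt{2\pi}\int x^2q(x)^2\,\mathrm dx<\infty.
$$
Since $x^2+y^2=(x-y)^2+2xy$ and $(x-y)^2c$ is bounded, the function $(1+x^2+y^2)c$ is integrable against $P\times P$. As $0<c\le1$, assumptions **A6**–**A12** follow at the point $0$, with $S=(-1,1)$ and $\Gamma=P^2c$. Symmetry of $P$ gives $P^2[(x+y)c]=0$, so the population minimiser is indeed $\theta_\star=0$.

It also follows that $Q^2|k_\theta|<\infty$ for $Q=P$, and this is clear for $Q=P_\theta$. For $h$ in the Hilbert space of $k_\theta$ and any $r>0$,
$$
\int_{-r}^r|h|\,\mathrm dQ=\Big\langle h,\int_{-r}^rk_\theta(\cdot,x)\operatorname{sign}h(x)\,\mathrm dQ(x)\Big\rangle\le\|h\|\,\big(Q^2|k_\theta|\big)^{1/2}.
$$
Thus integration against $Q$ is a bounded functional, as Section 2 requires.

**The estimator.** The objective is quadratic, with minimiser $\theta_n=-P_n^2u/(2P_n^2c)$. Here $u(x,x)=-2x$, and the bound on $q$ gives $\mathbb E|x_1|^{1/2}<\infty$. The two strong laws above give $P_n^2u\to0$ and $P_n^2c\to\Gamma>0$ almost surely. Hence $\theta_n\to0$ almost surely.

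On the other hand, Lemma 1(i) and the central limit theorem give $\sqrt nP_n^2u=B_n+O_p(1)$. By stability, $\sum_{i=1}^nx_i$ has the law of $n^{5/3}x_1$, so $B_n$ has the law of $-2n^{1/6}x_1$. Therefore $\sqrt n\,|\theta_n|\to\infty$ in probability. ∎
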